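# On generalized positive subdefinite matrices, Lemke's algorithm and polynomial solvability of the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan, Neogy and Das showed that positive subdefinite matrices of rank at least two are $Q_0$-matrices processable by Lemke's algorithm. We settle both questions for the larger class of generalized positive subdefinite (GPSBD) matrices of Crouzeix and Komlósi, with no assumption on rank, copositivity or the defining multipliers. For a GPSBD matrix $A$ and any positive covering vector, Lemke's algorithm with the lexicographic rule processes LCP$(q,A)$ for all $q$ if and only if the row corresponding to each zero column of $A$ is nonpositive. We also characterize the GPSBD matrices that belong to $Q_0$. Finally, we show that a separate algorithm solves every linear complementarity problem with rational data and a GPSBD matrix, or shows it unsolvable, in polynomial time.

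*Keywords:* Generalized positive subdefinite matrix; Row sufficient matrix; $Q_0$-matrix; Lemke's algorithm; Polynomial time

## 1. Introduction

A real square matrix $A$ of order $n$ is called *generalized positive subdefinite* (GPSBD) if there are nonnegative diagonal matrices $S=\operatorname{diag}(s_i)$ and $T=\operatorname{diag}(t_i)$, with $S+T=I$, such that for every $y\in\mathbb R^n$

$$y^tAy<0\quad\Longrightarrow\quad (TA^t-S)y\le 0\ \text{ or }\ (TA^t-S)y\ge 0. \tag{1.1}$$

The numbers $s_i,t_i$ are called multipliers. The choice $S=0$ gives the *positive subdefinite* (PSBD) matrices, which were studied by Martos [13] in the symmetric case and by Crouzeix et al. [5] in general. The GPSBD class is due to Crouzeix and Komlósi [6].

For $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for vectors $w,z$ with

$$w-Az=q,\qquad w\ge0,\quad z\ge0,\qquad w^tz=0. \tag{1.2}$$

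Mohan, Neogy and Das [14, Theorem 3.5 and Corollary 3.1] proved that a PSBD matrix of rank at least two belongs to $Q_0$ and that Lemke's algorithm processes it. Their proof reduces to positive semidefinite, nonpositive and copositive star matrices. A GPSBD matrix need not be of any of these types.

Later work has identified well-behaved subclasses. Neogy and Das [15] showed that copositive GPSBD matrices are $P_0$-matrices. Under additional hypotheses they also obtained row sufficiency and a termination theorem for Lemke's algorithm. Weak and level-$k$ versions of (1.1) were introduced in [16,8], again with sufficient conditions of this kind. Das, Jana and Deepmala [7] proposed an iterative interior point method for GPSBD matrices, with a convergence and complexity analysis. To our knowledge, neither a characterization of the processable GPSBD matrices nor an exact polynomial-time algorithm for the whole class has been given. The recent interior point bounds in [9,12] concern sufficient matrices and depend on a handicap parameter, whereas a GPSBD matrix need not even be in $P_0$.

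Let $A$ be GPSBD, let $J$ index its zero columns, and let $A_{J\cdot}$ consist of the rows with these indices. We prove the following.

1. Lemke's algorithm, with the lexicographic rule and any positive covering vector, processes LCP$(q,A)$ for all $q$ if and only if $A_{J\cdot}\le0$.
2. $A\in Q_0$ if and only if either $A_{J\cdot}\le 0$, or $A_{J\cdot}\ge0$ and $A_{J\cdot}z=0$ whenever $z\ge0$ and $Az\ge0$.
3. For rational data, LCP$(q,A)$ can be solved or shown to be unsolvable in polynomial time. The multipliers need not be known, and $A$ need not be in $Q_0$.

In particular, every GPSBD matrix without a zero column is a processable $Q_0$-matrix. The theorem of [14] is a special case, because a PSBD matrix of rank at least two has $A_{J\cdot}=0$.

The first result rests on a termination theorem for a class that properly contains the row sufficient matrices, which are known to be processable [2,4]. Its geometric background, namely complementary cones that fold back only at the boundary of their union, goes back to Saigal [17]; see also [3, Chapter 6]. Our use of Karush–Kuhn–Tucker (KKT) multipliers follows Cottle, Pang and Venkateswaran [4]. The idea of bisecting on one parameter that makes the problem convex is borrowed from the algorithm of Adsul et al. [1] for rank-one games.

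Section 2 fixes the notation and collects the known results that we need. Section 3 contains the new results.

## 2. Preliminaries

We write $e_i$ for the $i$th unit vector and $e$ for the vector of ones. Submatrices are denoted by $A_{\alpha\beta}$, rows by $A_{i\cdot}$ and columns by $A_{\cdot i}$. A vector is *unisigned* if it is nonnegative or nonpositive. Put

$$\varphi(y)=y^tAy,\qquad J=\{j: A_{\cdot j}=0\},\qquad L=\{1,\dots,n\}\setminus J,\qquad M=A_{LL}.$$

Conditions on $A_{J\cdot}$ hold vacuously when $J$ is empty. For a GPSBD matrix we fix multipliers and write $B=TA^t-S$. Extending vectors by zeros shows that principal submatrices of GPSBD matrices are GPSBD.

The matrix $A$ is *positive semidefinite* (PSD) if $\varphi\ge0$ on $\mathbb R^n$, and *copositive* if $\varphi\ge0$ on $\mathbb R^n_+$. Let $F(q,A)=\{z\ge0:q+Az\ge0\}$. A point $z$ is *strictly feasible* if $z>0$ and $q+Az>0$. We write $A\in Q_0$ if LCP$(q,A)$ has a solution whenever $F(q,A)\neq\emptyset$.

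Call $y$ *reversing* for $A$ if $y_i(A^ty)_i\le0$ for all $i$, with at least one strict inequality. Thus $A$ is *row sufficient* exactly when it has no reversing vector. We call $A$ *row subsufficient* if the vector $(y,-A^ty)\in\mathbb R^{2n}$ is unisigned for every reversing $y$.

Lemke's algorithm with covering vector $d>0$ works on the system

$$w-Az-dz_0=q,\qquad w\ge0,\quad z\ge0,\quad z_0\ge0. \tag{2.1}$$

It *processes* LCP$(q,A)$ if it finds a solution whenever $F(q,A)\ne\emptyset$. We always use the lexicographic rule, which amounts to replacing $q$ by $q+(\varepsilon,\dots,\varepsilon^n)^t$ for small $\varepsilon>0$. This preserves feasibility, and the final complementary basis remains feasible at $\varepsilon=0$. In analyzing the algorithm we may therefore assume that all basic solutions of (2.1) are nondegenerate.

**Theorem 2.1** [3, Section 4.4]. *Under nondegeneracy, Lemke's algorithm follows a finite path of edges of (2.1) on which $w^tz=0$. The path starts with the primary ray $z=0$, traversed with $z_0$ decreasing. After a variable leaves the basis, its complement enters. The path ends either with $z_0=0$ or with an unbounded edge, called a secondary ray.*

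**Theorem 2.2** [10]. *A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.*

**Theorem 2.3** [11,18]. *Linear and convex quadratic programs with rational data can be solved exactly in polynomial time. A finite optimal value of such a linear program has encoding length polynomially bounded in that of the data.*

The next lemma is standard. It follows by writing $\varphi$ in suitable coordinates as $\|p\|^2-\|r\|^2$.

**Lemma 2.1.** *If $A+A^t$ has at least two negative eigenvalues, then $\{\varphi<0\}$ is connected. If it has exactly one, then $\{\varphi<0\}$ has two components, which are open convex cones $C$ and $-C$, and:*

(i) *$-y^t(A+A^t)y'\ge2\sqrt{\varphi(y)\varphi(y')}$ for $y,y'\in C$;*

(ii) *if $y\in C$, $\varphi(x)=0$ and $y^t(A+A^t)x=0$, then $(A+A^t)x=0$.*

We also use an observation from [4]. If $z,w,u,v\ge0$ and $u^tw=v^tz=0$, then $y=z-u$ and $c=w-v$ satisfy

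$$y_ic_i=z_iw_i+u_iv_i\ge0,\qquad\text{and}\qquad y_i=z_i>0\ \text{ if } z_iw_i>0. \tag{2.2}$$

## 3. GPSBD and row subsufficient matrices

We begin with three examples. The first lies outside the cases that occur in [14]. The second shows that the rank hypothesis of [14] does not suffice for GPSBD matrices. The third separates the $Q_0$ property from processability.

**Example 3.1.** Let

$$A=\begin{bmatrix}4&-3&1&-7\\-7&4&-3&1\\1&-7&4&-3\\-3&1&-7&4\end{bmatrix}.$$

With $x=(5I-A^t)y$, direct calculation gives $20\varphi(y)=3x^tx-(e^tx)^2$. If $x$ is not unisigned, it has at most three entries of each sign, so the right-hand side is nonnegative. Hence $A$ is GPSBD with $s_i=5/6$ and $t_i=1/6$.

For $y=(1,1,1,0)^t$ we have $\varphi(y)=-6$ and $A^ty=(-2,-6,2,-9)^t$, so $A$ is not PSBD. Since $Ae=-5e$, it is not copositive, semimonotone, $P_0$ or row sufficient. It is also not a $Z$-matrix. Theorem 3.2 below shows that it is processable.

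**Example 3.2.** The matrix

$$A=\begin{bmatrix}1&0&0\\0&1&0\\1&0&0\end{bmatrix}$$

has rank two. It is GPSBD, because $S=\operatorname{diag}(1,\tfrac12,0)$ gives $By=(-y_1,0,0)^t$. For $q=(1,1,-1)^t$ the problem is feasible but has no solution.

**Example 3.3.** The PSBD matrix

$$A=\begin{bmatrix}-1&0\\1&0\end{bmatrix}$$

is in $Q_0$, since $z=(q_1,0)^t$ solves every feasible problem. For $q=(2,-1)^t$ the problem is feasible, but Lemke's algorithm ends on a secondary ray for every $d>0$.

We first record the geometry behind (1.1). For PSBD matrices, compare the eigenvalue statement in [5, Proposition 2.2]; see also [6].

**Lemma 3.1.** *Let $A$ be GPSBD but not PSD. Then $A+A^t$ has exactly one negative eigenvalue, and*

$$C=\{y:\varphi(y)<0,\ By\le0\}$$

*is one of the two components of $\{\varphi<0\}$. If row $i$ of $B$ is nonzero, then $(By)_i<0$ on $C$. If it is zero, then $t_i>0$ and $A_{\cdot i}=(s_i/t_i)e_i$.*

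**Proof.** If $By=0$, then $t_i(A^ty)_i=s_iy_i$ for every $i$, and hence $\varphi(y)\ge0$. By (1.1), the set $\{\varphi<0\}$ is therefore the disjoint union of the nonempty, relatively closed sets $C$ and $-C$. Lemma 2.1 gives the first assertion. A nonzero linear form that is nonpositive on an open set is negative there. Finally, a zero row means $t_iA_{\cdot i}=s_ie_i$, which forces $t_i>0$. □

**Lemma 3.2.** *Let $A$ be GPSBD and let $y$ be reversing for $A$. Then $(y_L,-A^ty)$ is unisigned. In particular, $M$ is row subsufficient.*

**Proof.** Since $\varphi(y)<0$, we may assume $y\in C$ after changing sign. Put $c=-A^ty$, so that $y_ic_i\ge0$ for all $i$.

If row $i$ of $B$ is nonzero, then $s_iy_i+t_ic_i>0$, and so $y_i,c_i\ge0$. If the row is zero and $s_i>0$, then $y_ic_i=-(s_i/t_i)y_i^2$, and so $y_i=c_i=0$. If the row is zero and $s_i=0$, then $i\in J$ and $c_i=0$. This proves the first assertion.

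A reversing vector for $M$, extended by zeros, is reversing for $A$. This gives the second assertion. □

The following termination theorem does not assume (1.1).

**Theorem 3.1.** *Let $A$ be row subsufficient, let $d>0$ and suppose $F(q,A)\neq\emptyset$. Then Lemke's algorithm finds a solution of LCP$(q,A)$, and $z_0$ never increases along its path.*

**Proof.** We may assume nondegeneracy and $q\not\ge0$. Greek letters $\xi,\eta,\lambda$ will denote variables among the $w_i$ and $z_i$, and $\bar\xi$ is the complement of $\xi$. For $y\in\mathbb R^n$ set

$$y[w_i]=y_i,\qquad y[z_i]=-(A^ty)_i.$$

The equations in (2.1) imply

$$\sum_\xi y[\xi]\,\xi-(y^td)z_0=y^tq. \tag{3.1}$$

A vector $y$ is reversing exactly when $y[\xi]y[\bar\xi]\ge0$ for all $\xi$, with strict inequality for some $\xi$. By hypothesis, the numbers $y[\xi]$ are then all nonnegative or all nonpositive.

Consider a basis on the path that contains $z_0$. Define $y$ by $y^td=1$ and $y[\xi]=0$ for all basic $\xi$. For each basic $\xi$, define $y^\xi$ by $d^ty^\xi=0$, $y^\xi[\xi]=1$ and $y^\xi[\xi']=0$ for the other basic $\xi'$. By (3.1), when a nonbasic variable $\eta$ is increased, $z_0$ changes at rate $y[\eta]$ and $\xi$ changes at rate $-y^\xi[\eta]$.

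At this basis $-y^tq=z_0>0$. Since (2.1) has a solution with $z_0=0$, (3.1) shows that some $y[\eta]$ is negative. Since $y^td=1$, some $y[w_i]$ is positive. Both signs persist under small perturbations, so

$$\text{no vector in a sufficiently small neighborhood of } y \text{ is reversing.} \tag{3.2}$$

In the relative interior of an edge of the path, exactly one variable of each complementary pair is positive. Call these variables *active*. If $z_0$ is constant on the edge, then $y[\xi]=0$ for all active $\xi$, and $y$ is the same at both ends.

Call an edge *falling* if $z_0$ strictly decreases on it. Call it *good* if $z_0$ is constant and each active $\xi$ with $y[\bar\xi]\ne0$ moves strictly in the direction of the sign of $y[\bar\xi]$. We prove by induction that every edge is falling or good. The primary ray is falling.

Suppose that a falling or good edge ends at a basis containing $z_0$, and that $\lambda$ has just left the basis. Increasing $\lambda$ retraces this edge. Hence $y[\lambda]>0$ if the edge is falling, and $y[\lambda]=0$ if it is good.

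In both cases $y[\bar\lambda]\le0$. In the first case, $y[\bar\lambda]>0$ would make $y$ reversing. In the second, it would mean that $\lambda$ increased along the edge. If $y[\bar\lambda]<0$, the next edge is falling.

Suppose then that $y[\bar\lambda]=0$, so that $z_0$ is constant on the next edge. The entering variable $\bar\lambda$ increases, as required when $y[\lambda]>0$. Let $\xi$ be basic with $\omega=y[\bar\xi]\neq0$. We must show that $\omega y^\xi[\bar\lambda]<0$. Assume the contrary, and put $y'=y+\varepsilon\omega y^\xi$ for small $\varepsilon>0$. Then

$$y'[\xi]\,y'[\bar\xi]=\varepsilon\omega^2+O(\varepsilon^2)>0,$$

while the products for the other pairs containing a basic variable vanish. Also $y'[\bar\lambda]\ge0$.

Moreover $y'[\lambda]>0$. If the preceding edge was falling, this follows from $y[\lambda]>0$. If it was good, then $\xi$ moved in the direction of $\omega$ as $\lambda$ decreased, which means $\omega y^\xi[\lambda]>0$. Thus $y'$ is reversing, contrary to (3.2). The next edge is therefore good, and the induction is complete.

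A falling edge cannot be a secondary ray, because $z_0\ge0$. On a good edge, choose $\eta$ with $y[\eta]<0$. Then $\bar\eta$ is active and strictly decreases, so this edge is bounded too. Theorem 2.1 completes the proof. □

Lemma 3.2 and Theorem 3.1 settle the case $J=\emptyset$. A zero column whose row is nonzero imposes a side constraint on LCP$(q_L,M)$. The next two lemmas describe these constraints.

**Lemma 3.3.** *Let $A$ be GPSBD with $A_{J\cdot}\ne0$. There is a nonzero vector $h\ge0$ in $\mathbb R^L$ with the following properties.*

(i) *For each $j\in J$ there is $\rho_j\in\mathbb R$ with $A_{jL}=\rho_jh^t$.*

(ii) *If $x\in\mathbb R^n$ and $h^tx_L=0$, then $\varphi(x)\ge0$.*

(iii) *If $i\in L$ and $t_i=0$, then $h$ is a multiple of $e_i$.*

*Further, let $y\in\mathbb R^L$, $\mu\in\mathbb R$ and $c=\mu h-M^ty$.*

(iv) *There is $\hat y\in\mathbb R^n$ with $\hat y_L=y$ and $(A^t\hat y)_L=-c$.*

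(v) *If $h^ty>0$ and $y^tc\ge0$, then $s_iy_i+t_ic_i\ge0$ for all $i\in L$.*

**Proof.** Choose $k\in J$ with $a^t=A_{k\cdot}\ne0$. Note that $a_J=0$ and

$$\varphi(x+\theta e_k)=\varphi(x)+\theta a^tx,$$

so $A$ is not PSD. Since $\varphi(e_k)=0$ and $(A+A^t)e_k=a\neq0$, Lemma 2.1(ii) shows that $a^tx$ does not vanish on $C$. Choose $\sigma=\pm1$ with $\sigma a^tx<0$ on $C$, and put $h=-\sigma a_L$. Then

$$C=\{x:\varphi(x)<0,\ h^tx_L>0\},$$

and (ii) follows.

The vector $\hat y=(y,0)+\sigma\mu e_k$ satisfies (iv), and $\varphi(\hat y)=-y^tc$. Under the hypotheses of (v), $\hat y+\sigma\varepsilon e_k\in C$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ gives $B\hat y\le0$, which proves (v).

For any $y$ with $h^ty>0$, we have $\hat y\in C$ for all large $\mu$. If $t_i>0$, letting $\mu\to\infty$ in (v) gives $h_i\ge0$. If $t_i=0$, then (v) gives $y_i\ge0$ throughout the half-space $h^ty>0$, so $h$ is a positive multiple of $e_i$. This proves $h\ge0$ and (iii).

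Finally, the argument applied to $a$ shows that no nonzero row $A_{j\cdot}$, $j\in J$, vanishes at a point of $C$. The projection of $C$ on $\mathbb R^L$ is the half-space $h^ty>0$. Hence $A_{jL}$ is a multiple of $h^t$. □

In this setting, call $h^tz$ the *level* of $z\in\mathbb R^L$. For $p\in\mathbb R^L$, let $R(p)$ be the set of levels of points of $F(p,M)$. When nonempty, it is a closed interval contained in $[0,\infty)$.

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, let $\tau\in R(p)$. Then LCP$(p,M)$ has a solution of level $\tau$ if and only if it has no strictly feasible point of level $\tau$.*

*Consequently, if there is no strictly feasible point, every $\tau\in R(p)$ is the level of a solution. Otherwise, the levels of solutions are exactly the finite endpoints of $R(p)$.*

**Proof.** Suppose first that no strictly feasible point has level $\tau$. Let $z$ minimize $z^t(p+Mz)$ over the feasible points of that level, and put $w=p+Mz$. Assume $z^tw>0$. The KKT conditions give $u,v\ge0$ and $\mu\in\mathbb R$ with

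$$w+M^tz=v+M^tu+\mu h,\qquad u^tw=v^tz=0. \tag{3.3}$$

For any such multipliers, put $y=z-u$ and $c=w-v=\mu h-M^ty$. By (2.2), the vector $\hat y$ of Lemma 3.3(iv) is reversing for $A$, and $y$ has a positive entry. Lemma 3.2 gives $y,c\ge0$. Thus every solution of (3.3) with $u,v\ge0$ satisfies $u\le z$ and $v\le w$.

On the other hand, some defining inequality of $F(p,M)$ is tight at all feasible points of level $\tau$, since otherwise an average of such points would be strictly feasible. Maximize its slack over these points. Linear programming duality gives $\eta,\gamma\ge0$, not both zero, and $\nu\in\mathbb R$ with

$$\gamma+M^t\eta+\nu h=0,\qquad \eta^tw=\gamma^tz=0.$$

Adding arbitrarily large multiples of $(\eta,\gamma,\nu)$ to $(u,v,\mu)$ preserves (3.3), which contradicts the bounds on $u$ and $v$. Hence $z$ is a solution.

Conversely, suppose that a solution $z$ and a strictly feasible point $z'$ have the same level. Put $x=z'-z$, $\alpha=\{i:z_i>0\}$ and $\beta=L\setminus\alpha$. Then $h^tx=0$, $x_\beta>0$ and $(Mx)_\alpha>0$. Choose $\varepsilon>0$ with $(Mx+\varepsilon x)_\alpha>0$.

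The $|L|$ homogeneous equations

$$y_\beta=0,\qquad b_\alpha=0,\qquad\text{where } b=\mu h-M^ty-\varepsilon y,$$

have a nonzero solution $(y,\mu)$, and we may take $h^ty\ge0$. The vector $c=b+\varepsilon y$ satisfies $y^tc=\varepsilon y^ty$.

*Case 1: $h^ty=0$.* Then $\varepsilon y^ty=-y^tMy\le0$ by Lemma 3.3(ii), so $y=0$. Taking $\mu>0$, we obtain $b=\mu h\ge0$ and $b\neq0$.

*Case 2: $h^ty>0$.* Lemma 3.3(v) gives $(s_i+\varepsilon t_i)y_i+t_ib_i\ge0$ for all $i\in L$. Hence $y_\alpha\ge0$. For $i\in\beta$ we have $t_i>0$, since otherwise Lemma 3.3(iii) would give $h^ty=0$. Hence $b_\beta\ge0$.

In both cases $(y,b)$ is nonnegative and nonzero, with $y$ supported on $\alpha$ and $b$ on $\beta$. Therefore

$$0<y^t(Mx+\varepsilon x)+b^tx=\mu h^tx=0,$$

a contradiction.

If strictly feasible points exist, they form an open convex set that is dense in $F(p,M)$. Their levels then form the interior of $R(p)$, which gives the last assertion. □

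We can now prove the main theorem.

**Theorem 3.2.** *Let $A$ be GPSBD, and let $J$ index its zero columns.*

(a) *If $A_{J\cdot}\le0$, then Lemke's algorithm processes LCP$(q,A)$ for every $q$ and every $d>0$. On feasible problems, $z_0$ never increases.*

(b) *If $A_{J\cdot}$ has a positive entry, then there is a $q$ with $F(q,A)\ne\emptyset$ for which Lemke's algorithm ends on a secondary ray for every $d>0$.*

(c) *$A\in Q_0$ if and only if either $A_{J\cdot}\le0$, or*

$$A_{J\cdot}\ge0\quad\text{and}\quad\big[\,z\ge0,\ Az\ge0\ \Longrightarrow\ A_{J\cdot}z=0\,\big]. \tag{3.4}$$

**Proof.** (a) The case $A=0$ is trivial. Assume $A\ne0$ and nondegeneracy, and let $\bar z\in F(q,A)$. Then $\bar z_L\in F(q_L,M)$. By Lemma 3.2 and Theorem 3.1, the Lemke path for $(q_L,M,d_L)$ reaches $z_0=0$, and $z_0$ is nonincreasing on it. If $q_L\ge0$, we take this path to be the primary ray continued to $z_0=0$.

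Extend the path by setting $z_J=0$ and

$$w_j=q_j+z_0d_j+A_{jL}z_L\qquad(j\in J).$$

It suffices to show that $w_J>0$ whenever $z_0>0$. Nondegeneracy then gives $w_J>0$ at the last point as well, so the extended path is the Lemke path for $(q,A,d)$.

If $A_{J\cdot}=0$, feasibility gives $q_J\ge0$, and the assertion is clear. Otherwise Lemma 3.3 applies, with all $\rho_j\le0$. Fix a point of the path at which $z_0=\theta>0$. For sufficiently small $\delta>0$, the vector $\tilde z=\bar z_L+\delta e$ satisfies

$$q_i+\theta d_i+A_{iL}\tilde z>0\qquad(i=1,\dots,n).$$

Up to the chosen point we have $z_0\ge\theta$. On this part of the path, $z_L$ solves LCP$(q_L+z_0d_L,M)$, and $\tilde z$ is strictly feasible for the same problem. Lemma 3.4 gives $h^tz_L\ne h^t\tilde z$ there. Initially $h^tz_L=0<h^t\tilde z$, so continuity gives $h^tz_L<h^t\tilde z$ at the chosen point. Thus

$$w_j\ge q_j+\theta d_j+\rho_jh^t\tilde z>0\qquad(j\in J).$$

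(b) Let $j\in J$ and $a_{jk}>0$. Take $q_j=-a_{jk}/2$ and $q_i=1+|a_{ik}|$ for $i\ne j$. Then $e_k\in F(q,A)$. For every $d>0$, the first pivot removes $w_j$. The entering variable $z_j$ has a zero column and so generates a secondary ray.

(c) By (a), we may assume that $A_{J\cdot}$ has a positive entry. Then Lemma 3.3 applies and some $\rho_j$ is positive. Note that $z\in F(q,A)$ exactly when $z_J\ge0$, $z_L\in F(q_L,M)$ and

$$q_j+\rho_jh^tz_L\ge0\qquad(j\in J). \tag{3.5}$$

If $z$ solves LCP$(q,A)$, then $z_L$ solves LCP$(q_L,M)$. Conversely, a solution of LCP$(q_L,M)$ satisfying (3.5) extends by zeros to a solution of LCP$(q,A)$.

When all $\rho_j\ge0$, the implication in (3.4) says that $h^tx=0$ for every $x\ge0$ with $Mx\ge0$. This is equivalent to boundedness of any, and hence every, nonempty $R(p)$.

Suppose (3.4) holds and $F(q,A)\neq\emptyset$. By Lemma 3.4, the right endpoint of $R(q_L)$ is the level of a solution of LCP$(q_L,M)$. Since all $\rho_j\ge0$ and (3.5) holds at some level in $R(q_L)$, it holds at this endpoint. Hence $A\in Q_0$.

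Conversely, suppose $A\in Q_0$. Take $q_L=e$, for which strictly feasible points exist. Choose $\bar\tau$ in the interior of $R(e)$, and put $q_j=-\rho_j\bar\tau$ for $j\in J$. The problem is feasible, so it has a solution, of level $\tau$ say. By (3.5), $\tau\ge\bar\tau$. By Lemma 3.4, $\tau$ must be a finite right endpoint of $R(e)$, so $\tau>\bar\tau$. Now (3.5) excludes every negative $\rho_j$, and (3.4) follows. □

The first corollary recovers the theorem of [14]. It also removes the assumption in [14, Theorem 3.4] that $a$ is unisigned. A rank-one PSBD matrix that is not PSD can be written in the form used in (ii), by [5, Proposition 2.1].

**Corollary 3.1.**

(i) *If $A$ is PSBD and $\operatorname{rank}A\ge2$, then $A_{J\cdot}=0$. Hence $A\in Q_0$, and Lemke's algorithm processes LCP$(q,A)$ for all $q$ and all $d>0$.*

(ii) *Let $A=ab^t\ne0$ with $b\ge0$, so that $J=\{j:b_j=0\}$. For any $d>0$, Lemke's algorithm processes LCP$(q,A)$ for all $q$ exactly when $a_J\le0$. Moreover, $A\in Q_0$ exactly when either $a_J\le0$, or $a_J\ge0$ and $a$ has a negative entry.*

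**Proof.** (i) Suppose $A_{J\cdot}\ne0$, and apply Lemma 3.3 with $S=0$. For $y>0$ with $h^ty=1$, take $\mu=y^tMy$. Then $y^tc=0$, so (v) gives $c\ge0$, and therefore $c=0$. These vectors $y$ span $\mathbb R^L$. Hence all rows of $M$ are multiples of $h^t$, and Lemma 3.3(i) gives $\operatorname{rank}A=1$, a contradiction.

(ii) The vector $A^ty=(a^ty)b$ is always unisigned, so Theorem 3.2 applies. There is a $z\ge0$ with $Az\ge0$ and $b^tz>0$ exactly when $a\ge0$. □

The second corollary gives an exact criterion in place of the sufficient conditions for row sufficiency of copositive matrices in [14,15].

**Corollary 3.2.** *A copositive GPSBD matrix is row sufficient if and only if $A_{J\cdot}=0$.*

**Proof.** If $j\in J$ and $a_{ji}\ne0$, then $e_i+\theta e_j$ is reversing whenever $a_{ii}+\theta a_{ji}<0$. If $A_{J\cdot}=0$ and $y$ is reversing, then $y_L^tMy_L<0$. But $y_L$ is unisigned by Lemma 3.2, which contradicts copositivity. □

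We turn to polynomial solvability. Consider the quadratic program

$$\text{minimize } f(z)=z^t(q+Az)\quad\text{subject to } z\in F(q,A). \tag{3.6}$$

Its objective is nonnegative on $F(q,A)$, and its feasible zeros are the solutions of LCP$(q,A)$. A KKT point need not be a solution, but those that are not have a simple structure.

**Lemma 3.5.** *Let $A$ be GPSBD but not PSD, and suppose that no column $A_{\cdot i}$ is a nonnegative multiple of $e_i$. Then the KKT points of (3.6) at which $f>0$ form a convex set, and $f$ is constant on this set.*

**Proof.** By Lemmas 3.1 and 3.2, every row of $B$ is nonzero and $A$ is row subsufficient. Let $z$ be a KKT point with $f(z)>0$, and put $w=q+Az$. There are $u,v\ge0$ with

$$w+A^tz=v+A^tu,\qquad u^tw=v^tz=0.$$

Put $y=z-u$ and $c=w-v=-A^ty$. By (2.2), $y$ is reversing and has a positive entry, so $y,c\ge0$. Thus $y\in C$, and Lemma 3.1 gives $y+c>0$. Since $0\le u^tv\le u^tw=0$, we obtain

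$$-\varphi(y)=y^tc=f(z),\qquad y^tq=y^tw+c^tz=2f(z).$$

Let primes denote the same quantities for a second such point. By Lemma 2.1(i),

$$\begin{aligned}
2f(z)=y^tq&=y^tw'+c^tz'\\
&=-y^t(A+A^t)y'+y^tv'+c^tu'\\
&\ge2\sqrt{f(z)f(z')}+y^tv'+c^tu'.
\end{aligned}$$

Interchanging the two points, we conclude that $f(z)=f(z')$ and

$$y^tv'=c^tu'=v^ty'=u^tc'=0.$$

If $v_i>0$, then $z_i=y_i=0$. Hence $c_i>0$ and $u_i'=0$. Thus $v^tu'=0$, and by symmetry $u^tv'=0$. It follows that $v^tz'=u^tw'=0$, and likewise with the points interchanged. Every convex combination of $(z,u,v)$ and $(z',u',v')$ therefore satisfies the KKT conditions.

Finally, $\nabla f(z)^t(z'-z)=v^tz'+u^tw'=0$. Together with $f(z)=f(z')$, this makes the quadratic function $f$ constant on the segment. □

**Theorem 3.3.** *There is a deterministic algorithm which, given a rational GPSBD matrix $A$ and a rational vector $q$, finds a solution of LCP$(q,A)$ or correctly reports that none exists. Its running time is polynomial in the encoding length of $(A,q)$, and it does not use the multipliers.*

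**Proof.** *Step 1: removing trivial indices.* If $A_{\cdot i}=a_{ii}e_i$ with $a_{ii}>0$, delete index $i$. Any solution of the smaller problem extends by

$$z_i=a_{ii}^{-1}\max\Big\{0,\,-q_i-\sum_{k\ne i}a_{ik}z_k\Big\}.$$

If both row $i$ and column $i$ vanish, report unsolvability when $q_i<0$, and otherwise delete the index with $z_i=0$. These operations preserve the GPSBD property and solvability. Repeat them as long as possible, and then test feasibility by linear programming. We may assume that a feasible problem of positive order remains.

*Step 2: the case of a remaining zero column.* Its row $a^t$ is nonzero, and $a_L$ is a multiple of the vector $h$ of Lemma 3.3. The levels of points of $F(q,A)$ form the interval $R'$ obtained by intersecting $R(q_L)$ with the constraints (3.5).

If a solution exists, then one exists at a finite endpoint of $R'$. Indeed, by Lemma 3.4, either every level in $R'$ belongs to a solution, or the level of any solution is an endpoint of $R(q_L)$ and hence of $R'$.

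Compute the finite extreme values of $a^tz$ on $F(q,A)$. For each of these at most two values, minimize $f$ over the corresponding slice of $F(q,A)$. By Lemma 3.3(ii), $f$ is convex on the hyperplane containing the slice, so Theorem 2.3 applies. A solution exists exactly when one of the minima is zero.

*Step 3: a function of one variable.* Now suppose there is no zero column. A solution exists by Theorem 3.2. If $A$ is PSD, solve the convex program (3.6). Otherwise Lemma 3.5 applies. By Lemma 3.1, symmetric Gaussian elimination yields in polynomial time a rational vector $g$ and a rational $\kappa>0$ such that $\varphi(x)+\kappa(g^tx)^2\ge0$ for all $x$. Define

$$R=\{g^tz:z\in F(q,A)\},\qquad \psi(\tau)=\min\{f(z):z\in F(q,A),\ g^tz=\tau\}\quad(\tau\in R).$$

The function $\psi(\tau)+\kappa\tau^2$ is convex. For rational $\tau$, the value $\psi(\tau)$ and a minimizer can be computed in polynomial time. We seek a zero of $\psi$.

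The minimizers defining $\psi(\tau)$ are characterized by $w=q+Az$, $g^tz=\tau$ and

$$w+A^tz=v+A^tu+\mu g,\qquad z,w,u,v\ge0,\qquad u^tw=v^tz=0.$$

Prescribe a vanishing member of each pair $(u_i,w_i)$ and $(v_i,z_i)$, and prescribe either $\mu\ge0$ or $\mu\le0$. Each such choice defines a polyhedron by a system of polynomial encoding length. The images of these polyhedra under $g^tz$ are closed intervals covering $R$. By Theorem 2.3, we can fix in advance an integer $K$ of polynomial encoding length such that all their finite endpoints, including those of $R$, lie in

$$\Lambda=\{k/m:\ k,m\in\mathbb Z,\ |k|\le K,\ 1\le m\le K\}.$$

The closure $G$ of any component of $R\setminus\Lambda$ lies in one of these intervals. Interpolate between points of the corresponding polyhedron. This shows that $\psi$ is a polynomial of degree at most two on $G$, with derivative

$$(v+A^tu+\mu g)^t\frac{dz}{d\tau}=\mu.$$

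Thus $\psi$ is continuous on $R$, and it is constant or strictly monotone on each $G$. On an unbounded $G$, nonnegativity forces $\psi$ to be constant or to increase toward the unbounded end.

Call $\tau$ *critical* if it is a local minimizer of $\psi$ on $R$, or a local maximizer in the interior of $R$. At a critical point, the directional derivatives of $\psi$ into $R$ are nonnegative. For a maximizer this holds because the two derivatives are nonpositive and, by convexity of $\psi+\kappa\tau^2$, have nonnegative sum. If $z$ attains $\psi(\tau)$ and $x$ is a feasible direction at $z$, then

$$f(z+\theta x)\ge\psi(\tau+\theta g^tx)$$

for small $\theta\ge0$, with equality at $\theta=0$. So at a critical $\tau$, the point $z$ is a KKT point of (3.6).

Conversely, a KKT point minimizes $f$ on its slice, by convexity there. Lemma 3.5 now gives:

(∗) *All critical points with positive value have the same value $f^*$, and $\psi=f^*$ between any two of them.*

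*Step 4: two bisections.* Call $\tau\in R$ *rising* if it is the right endpoint of $R$, or if $\psi$ is strictly increasing immediately to its right. For a rational $\tau$ with denominator $m$, other than the right endpoint, this is tested by comparing $\psi(\tau)$ with $\psi(\tau+1/(mK))$. No point of $\Lambda$ lies strictly between these two arguments.

We compute a local minimizer $\tau_+$ of $\psi$ such that either $\tau_+$ is rising or $\psi$ is constant on $[\tau_+,\infty)$. Write $R\cap[-K-1,K+1]=[\ell,r]$.

- If $\ell$ is rising, it must be the left endpoint of $R$, by the behavior of $\psi$ on unbounded components. Take $\tau_+=\ell$.
- If $r$ is not rising, then $r=K+1$ and $\psi$ is constant on $[K,\infty)$. Take $\tau_+=r$.
- In the remaining case, bisect $[\ell,r]$, keeping the left end nonrising and the right end rising, until its length is less than $1/(2K^2)$.

In the last case, the rising property is constant on $[\lambda,\lambda')\cap R$ for consecutive $\lambda,\lambda'\in\Lambda\cup\{\pm\infty\}$. So the final half-open interval $(\ell,r]$ contains a point $\tau_+$ of $\Lambda$. This point is unique, since distinct points of $\Lambda$ are at least $K^{-2}$ apart, and it can be recovered by continued fractions [18, Chapter 6]. It is rising, and $\psi$ is nonincreasing on $[\ell,\tau_+]$. Hence it is a local minimizer. The search takes $O(\log K)$ evaluations of $\psi$, all at arguments of polynomial encoding length.

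Compute $\tau_-$ by the same procedure with left and right interchanged. We claim that $\psi$ vanishes at $\tau_+$ or at $\tau_-$.

Otherwise both values equal $f^*>0$, by (∗). Let $\hat\tau$ be a zero of $\psi$. If $\hat\tau>\tau_+$, then $\psi$ strictly increases immediately to the right of $\tau_+$. Its maximum on $[\tau_+,\hat\tau]$ is then attained at an interior critical point and exceeds $f^*$, contrary to (∗). Thus $\hat\tau<\tau_+$, and symmetrically $\hat\tau>\tau_-$. But then (∗) gives $\psi(\hat\tau)=f^*$, a contradiction.

A minimizer on one of the two slices therefore solves the reduced problem. Reversing Step 1 amounts to back substitution in a triangular system and yields a solution of the original problem in polynomial time. □

**Remark 3.1.** Theorem 3.3 takes membership in the GPSBD class as given, and it does not bound the number of pivots in Lemke's algorithm. Theorems 3.2 and 3.3 make no claim about the weak and level-$k$ classes of [16,8]. Theorem 3.1 applies to those of their members that are row subsufficient.
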